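# The Critical Condition Number for the Stability of Stochastic Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

On strongly convex and smooth losses, replacing one of $n$ training examples moves the output of proximal stochastic gradient descent by $O(1/n)$, whatever the condition number $\kappa$. For stochastic regularized dual averaging (RDA), this rate is known only when the $\ell_1$ weight vanishes with the sample size and the dimension. We show that for a fixed regularizer the rate has a phase transition in $\kappa$. After $\Theta(n)$ iterations, the worst-case stability in $L^p$, $1\le p\le2$, is $n^{-\nu+o(1)}$ with
$$\nu=\min\Big\{1,\ \frac12+\frac{4}{p(\kappa-1)}\Big\}.$$
The critical condition number is therefore $5$ in mean square and $9$ in expectation. The upper bound holds for all neighboring datasets and is independent of the dimension and of the convex regularizer. The lower bound holds for i.i.d. data, for any fixed $\ell_1$ weight, and in a dimension independent of $n$. We also show that the transition disappears for losses with Lipschitz Hessians.

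**Index Terms**

Regularized dual averaging, algorithmic stability, condition number, lower bounds.

## I. Introduction

Stochastic RDA [15] applies a proximal operator to the sum of all past gradients. With an $\ell_1$-regularizer, a coordinate stays at zero while its accumulated gradient is below a threshold. This produces sparse iterates. It also lets a perturbation build up in a zero coordinate, where the loss cannot correct it.

Lei, Wang and Yuan [8] began the stability analysis of this method. For $\mu$-strongly convex losses they move the term $\frac\mu2\|w\|^2$ from the loss into the regularizer. With the regularizer $\lambda\|w\|_1$ on $\mathbb R^d$, their Theorem 7 and Eq. (V.22) bound the on-average model stability by $O(1/n+\lambda\sqrt d)$. This matches stochastic gradient descent (SGD) when $\lambda\lesssim 1/(n\sqrt d)$. For fixed $\lambda$, the best general bound we know is $\widetilde O(n^{-1/2})$, which follows from convergence alone.

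We ask whether strong convexity makes RDA as stable as SGD when the regularizer does not vanish. Our contributions are as follows.

1. We prove dimension-free stability bounds for general convex regularizers. They are $O(1/n)$ in $L^p$ if $\kappa<1+8/p$, and they improve on $n^{-1/2}$ by a power of $n$ for every $\kappa$.
2. We prove a lower bound with the same exponent for $\ell_1$-RDA on i.i.d. data. In particular, the $O(1/n)$ on-average model stability in [8] does not extend to any fixed $\lambda>0$ when $\kappa>5$.
3. We prove $O(1/n)$ stability for every $\kappa$ when the Hessian of the loss is Lipschitz. This covers elastic-net least squares and logistic regression with bounded data.

**Technical contributions.** A perturbation of the gradient sum at time $k$ grows by at most $(t/k)^{(\kappa-1)/8}$ up to time $t$. Convergence caps its size at about $\sqrt t$. These two facts give the upper bound.

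The lower bound requires an actual run to sustain the maximal growth until the cap is reached. We achieve this with a piecewise quadratic function of four coordinates, which are released from the threshold in turn. The sampling noise serves as a clock for the releases.

There is a second difficulty. With i.i.d. data, the combined effect of many influential examples would reach the cap at once. We therefore compress the early examples into one bit that is sensitive to each of them, and amplify only that bit.

Section II reviews related work, and Section III sets up the problem. Section IV states the results, which are proved in Sections V and VI and the Appendix. Section VII concludes.

## II. Related Work

**Algorithmic stability.** Uniform stability was introduced in [3] and established for SGD in [5]. We use the model-based notions of [2, 9]. Exponential sensitivity on smooth convex objectives is known for accelerated gradient descent [1] and, with respect to the initialization, for mirror descent [14]. From [14] we take the idea of steering an expansion by a clock variable. Storing information about the sample in the iterate is a device from lower bounds for nonsmooth SGD [6, 13]. In our setting both runs converge to minimizers that are $O(1/n)$ apart, so the construction must operate within the statistical fluctuations.

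**Dual averaging.** Convergence of RDA was studied in [15], and support identification in [7]. The method is closely related to stochastic normal-map iterations [11]. Conditions for the normal map of a cocoercive operator to be monotone are classical [16]. So is the constant $1/8$ below: the symmetric part of a product of two positive semidefinite contractions is at least $-I/8$, see [12]. Our one-step estimate (Lemma 7) is a discrete version of these facts. The inverse-Hessian norm in the Appendix comes from the least-squares analysis of [4].

## III. Problem Setup

Let $S=\{z_1,\dots,z_n\}$, $n\ge2$, be a training set. Let $L_S(w)=\frac1n\sum_i\ell(w;z_i)$ and $L(w)=\mathbb E_{z\sim\mathbb P}\ell(w;z)$ for $w\in\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean.

### A. Stability

Let $S^{(i)}$ be $S$ with $z_i$ replaced by $z_i'$. A randomized algorithm $\mathcal A$ uses the same internal randomness on both sets.

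**Definition 1.** For $p\in[1,2]$, let
$$\epsilon_p^{\rm avg}=\Big(\frac1n\sum_{i=1}^n\mathbb E\|\mathcal A(S)-\mathcal A(S^{(i)})\|^p\Big)^{1/p},\qquad \epsilon_p^{\rm unif}=\sup_{S,i,z_i'}\big(\mathbb E_{\mathcal A}\|\mathcal A(S)-\mathcal A(S^{(i)})\|^p\big)^{1/p}.$$
In the first expression, all $z_i$ and $z_i'$ are independent draws from $\mathbb P$.

Clearly $\epsilon_p^{\rm avg}\le\epsilon_p^{\rm unif}$. The quantity $\epsilon_2^{\rm avg}$ is the on-average model stability of [8, 9], and $\epsilon_1^{\rm unif}$ is uniform argument stability in expectation [2].

### B. Stochastic Regularized Dual Averaging

**Assumption 1.** Each $\ell(\cdot;z)$ is $\mu$-strongly convex and $\alpha$-smooth, and $\|\nabla\ell(0;z)\|\le G$. The regularizer $r:\mathbb R^d\to\mathbb R$ is convex and minimized at $0$. The parameter $\beta$ satisfies $\beta\ge\max\{\mu,\alpha-\mu\}$.

Put $\tilde\ell=\ell-\frac\mu2\|\cdot\|^2$ and $b_t=\beta+\mu t$. We study the iteration in [8, Eq. (IV.8)] with a fixed regularizer and a fixed $\beta$.

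**Definition 2.** Let $w_1=0$, and let $j_1,j_2,\dots$ be independent and uniform on $[n]$. Set
$$\theta_t=-\sum_{k=1}^t\nabla\tilde\ell(w_k;z_{j_k}),\qquad w_{t+1}=\arg\min_w\Big\{\Phi_t(w):=-\langle\theta_t,w\rangle+t\,r(w)+\frac{b_t}2\|w\|^2\Big\}.$$
The output after $T$ iterations is either $w_{T+1}$ or a fixed convex combination of $w_1,\dots,w_T$ with weights in $[\frac1{2T},\frac2T]$.

All results hold for both outputs. The second includes the uniform average and the weighted average in [8, Theorem 9].

## IV. Main Results

Throughout, let
$$\kappa=\frac\alpha\mu,\qquad \gamma=\frac{\kappa-1}8,\qquad \nu_p=\min\Big\{1,\ \frac12+\frac4{p(\kappa-1)}\Big\}.$$

TABLE I: Worst-case stability for $T\asymp n$, up to factors $n^{o(1)}$.

| Setting | $p=1$ | $p=2$ |
|---|---|---|
| $\kappa\le5$ | $n^{-1}$ | $n^{-1}$ |
| $5<\kappa\le9$ | $n^{-1}$ | $n^{-1/2-2/(\kappa-1)}$ |
| $\kappa>9$ | $n^{-1/2-4/(\kappa-1)}$ | $n^{-1/2-2/(\kappa-1)}$ |
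| Lipschitz Hessian, any $\kappa$ | $n^{-1}$ | $n^{-1}$ |

### A. Upper Bounds

We begin with a deterministic bound. Let $w_t^{(i)}$ denote the iterates on $S^{(i)}$.

**Theorem 1** (Pathwise bound)**.** *Under Assumption 1, for every index sequence and every $t\ge1$,*
$$\|w_{t+1}-w^{(i)}_{t+1}\|\le\frac{4\kappa G}{\beta+\mu t}\sum_{k=1}^t\mathbb I_{[j_k=i]}\Big(\frac tk\Big)^{\gamma}.$$

**Corollary 2.** *Under Assumption 1 with $\kappa<9$, for every $T$,*
$$\epsilon_1^{\rm unif}\le\frac{32\kappa G}{(9-\kappa)\mu n}.$$
*The same bound holds for $\frac1n\sum_i\|\mathcal A(S)-\mathcal A(S^{(i)})\|$ under every fixed index sequence.*

**Remark 1.** Remark 4 of [8] asks whether RDA admits bounds for general sampling schedules, like those for SGD in [10]. Corollary 2 gives one for strongly convex losses with $\kappa<9$.

**Theorem 3** (Stability bounds)**.** *Let Assumption 1 hold, $p\in[1,2]$ and $n\le T\le Kn$. Then*
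$$\epsilon_p^{\rm unif}\le\begin{cases}C/n,&\kappa<1+8/p,\\ C(\ln n)^{1/p}\,n^{-\nu_p},&\kappa\ge1+8/p.\end{cases}$$
*The constant $C$ depends only on $\mu,\alpha,\beta,G,K,p$.*

**Remark 2.** Proximal SGD with step sizes $1/b_t$ contracts by the factor $b_{t-1}/b_t$ whenever $j_t\ne i$. It therefore satisfies Theorem 1 with $\gamma$ replaced by $0$, and it is $O(1/n)$-stable for every $\kappa$ (cf. [5]). For $r=0$ the two methods coincide.

### B. Lower Bounds

**Theorem 4** (Lower bound)**.** *Fix $\mu>0$, $\kappa>5$, $\beta\ge\alpha-\mu$, $\lambda>0$, $K\ge1$ and $\varepsilon>0$. Let $r=\lambda\|\cdot\|_1$. There exist $d$, $G$ and $n_0$ with the following property. For all $n\ge n_0$ and $n\le T\le Kn$, there are a finitely supported $\mathbb P$ and a loss on $\mathbb R^d$ that satisfy Assumption 1, $\ell(w;z)\ge\frac\mu2\|w\|^2$ and $\ell(0;z)\le G$, and for which*
$$\epsilon_p^{\rm avg}\ge n^{-\frac12-\frac4{p(\kappa-1)}-\varepsilon}\qquad\text{for all }p\in[1,2].$$

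**Remark 3.** The bound $\epsilon_p^{\rm avg}\gtrsim1/n$ is elementary. For $\ell(w;z)=\frac\mu2w^2-(\lambda+2+z)w$ with a uniform sign $z$, one has $b_tw_{t+1}=2t+\sum_{k\le t}z_{j_k}$.

Moreover, replacing $(\ell(w),\lambda)$ by $(c^2\ell(w/c),c\lambda)$ scales the iterates and $\nabla\ell(0;z)$ by $c$. Hence $\nu_p$ is the exact worst-case exponent of both $\epsilon_p^{\rm avg}$ and $\epsilon_p^{\rm unif}$ under Assumption 1, for any fixed $G>0$.

**Remark 4.** This instability does not cause overfitting. Let $w^\star$ and $w_S$ minimize $L+r$ and $L_S+r$, and let $D=L-L_S$. Then
$$\mathbb ED(w^\star)=0,\qquad \mathbb E\|\nabla D(w^\star)\|^2\lesssim \frac1n,\qquad \mu\|w_S-w^\star\|\le\|\nabla D(w^\star)\|.$$
Smoothness of $D$ and Lemma 6 below give $|\mathbb ED(\mathcal A(S))|\lesssim(\ln n)/n$ for $T\asymp n$. For $\kappa>5$, on-average model stability can thus exceed the generalization gap by a power of $n$.

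### C. Losses with Lipschitz Hessians

The Hessian of the loss in Theorem 4 changes abruptly. Some irregularity of this kind is necessary.

**Theorem 5.** *Let Assumption 1 hold and $n\le T\le Kn$. Suppose each $\nabla^2\ell(\cdot;z)$ is $M$-Lipschitz in operator norm. Then $\epsilon_2^{\rm unif}\le C/n$ for every $\kappa$, where $C$ depends only on $\mu,\alpha,\beta,G,K,M$.*

No nondegeneracy condition on the minimizer is needed, so the two runs are not required to identify the same support.

## V. Proofs of the Upper Bounds

Dividing $\ell$, $r$ and $\beta$ by $\mu$ leaves the iterates unchanged. In all proofs we therefore take $\mu=1$. Then $\tilde\ell$ is convex and $\tilde\alpha$-smooth with $\tilde\alpha=\kappa-1\le\beta$. We use cocoercivity: if $h=\nabla\tilde\ell(w;z)-\nabla\tilde\ell(w';z)$, then
$$\|h\|^2\le\tilde\alpha\langle h,w-w'\rangle.$$

### A. Convergence

**Lemma 6.** *Under Assumption 1, $\|w_t\|\le2G$ for every index sequence. Moreover, for all $q\ge2$ and $k,t\ge1$,*
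$$\mathbb E_{\mathcal A}\big[\|w_{t+1}-w_S\|^q\,\big|\,j_k\big]\le C_q\Big(\frac{\ln(t+1)}t\Big)^{q/2}.$$

*Proof.* We use the standard potential for dual averaging. Let $\tilde r=r+\frac12\|\cdot\|^2$. Fix $u$ and $u^*\in\partial\tilde r(u)$, and put
$$V_t=\Phi_t(u)-\Phi_t(w_{t+1})\ge\frac{b_t}2\|w_{t+1}-u\|^2.$$
With $g_t=\nabla\tilde\ell(w_t;z_{j_t})$ we have $\Phi_t=\Phi_{t-1}+\langle g_t,\cdot\rangle+\tilde r$. Strong convexity of $\Phi_{t-1}$ and $\tilde r$ gives
$$\begin{aligned}V_t-V_{t-1}+\tfrac12\|w_{t+1}-u\|^2&\le\langle g_t+u^*,u-w_{t+1}\rangle-\tfrac{b_{t-1}}2\|w_{t+1}-w_t\|^2\\&\le\langle g_t+u^*,u-w_t\rangle+\frac{\|g_t+u^*\|^2}{2b_{t-1}}.\end{aligned}$$
Write $g_t+u^*=h+\xi_t$ with $\xi_t=\nabla\tilde\ell(u;z_{j_t})+u^*$. Cocoercivity gives $\langle h,w_t-u\rangle\ge\|h\|^2/b_{t-1}$, so
$$V_t\le V_{t-1}-\langle\xi_t,w_t-u\rangle+\frac{\|\xi_t\|^2}{b_{t-1}}-\frac12\|w_{t+1}-u\|^2.\tag{V.1}$$

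First take $u=u^*=0$. Since $V_0=0$ and $w_1=0$,
$$V_t\le\sum_{l=1}^t\Big(G\|w_{l+1}\|-\tfrac12\|w_{l+1}\|^2+G^2\Big)\le\tfrac32G^2t.$$
This proves the first claim.

Next take $u=w_S$ and $u^*=-\frac1n\sum_i\nabla\tilde\ell(w_S;z_i)$. Strong convexity gives $\|w_S\|\le G$, so the $\xi_l$ are bounded and centered. Condition on $j_k$. The term $\langle\xi_k,w_k-w_S\rangle$ is bounded. The other terms $\langle\xi_l,w_l-w_S\rangle$ are martingale differences whose squares are at most $CV_{l-1}/l$.

Let $v=\max_{l\le t}\|V_l\|_{L^q}$. Summing (V.1) and applying the Burkholder and Minkowski inequalities gives
$$v\le C\ln(t+1)+C_q\sqrt{v\ln(t+1)}.$$
Hence $v\le C_q\ln(t+1)$, which proves the second claim. □

Strong convexity also gives
$$\|w_S-w_{S^{(i)}}\|\le\tfrac1n\|\nabla\ell(w_S;z_i)-\nabla\ell(w_S;z_i')\|\le C/n.\tag{V.2}$$

### B. Stability

Let $\Delta_t=\theta_t-\theta_t^{(i)}$, $e_t=w_{t+1}-w_{t+1}^{(i)}$ and
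$$h_t=\nabla\tilde\ell(w_{t+1};z_{j_{t+1}})-\nabla\tilde\ell(w^{(i)}_{t+1};z_{j_{t+1}}).$$
Monotonicity of $\partial r$ and the bound $\|w_{t+1}^{(i)}\|\le2G$ give, respectively,
$$\langle\Delta_t,e_t\rangle\ge b_t\|e_t\|^2,\qquad\|\Delta_{t+1}-(\Delta_t-h_t)\|\le4\kappa G\,\mathbb I_{[j_{t+1}=i]}.\tag{V.3}$$
For the $\ell_1$-norm, the first inequality is equivalent to [8, Lemma 2].

**Lemma 7.** *For $t\ge1$, $\|\Delta_t-h_t\|\le(1+1/t)^\gamma\|\Delta_t\|$.*

*Proof.* We may assume $\tilde\alpha>0$. Cocoercivity says that $\|h_t-\frac{\tilde\alpha}2e_t\|\le\frac{\tilde\alpha}2\|e_t\|$. By (V.3) and the Cauchy–Schwarz inequality,
$$\|\Delta_t-h_t\|\le\sqrt{\|\Delta_t\|^2-\tilde\alpha\big(b_t-\tfrac{\tilde\alpha}4\big)\|e_t\|^2}+\frac{\tilde\alpha}2\|e_t\|\le\|\Delta_t\|\sqrt{1+\frac{\tilde\alpha}{4b_t-\tilde\alpha}}.$$
Since $b_t-\tilde\alpha/4\ge t+\frac12$, the last factor is at most $e^{\gamma/(t+1/2)}\le(1+1/t)^\gamma$. □

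*Proof of Theorem 1 and Corollary 2.* We have $\Delta_0=0$, so Lemma 7 and (V.3) give
$$b_t\|e_t\|\le\|\Delta_t\|\le4\kappa G\sum_{k\le t}\mathbb I_{[j_k=i]}(t/k)^\gamma.\tag{V.4}$$
This is Theorem 1. If $\gamma<1$, then $\sum_{k\le t}(t/k)^\gamma\le t/(1-\gamma)$. Taking the expectation in (V.4), or averaging over $i$, proves the corollary. □

*Proof of Theorem 3.* Let $t\le Kn$, $I_k=\mathbb I_{[j_k=i]}$ and $J=\sum_{k\le t}I_k$. For $c_k\ge0$, Hölder's inequality gives $(\sum c_kI_k)^p\le J^{p-1}\sum c_k^pI_k$. Also $\mathbb E[J^{p-1}\mid I_k=1]\le1+K$. Therefore
$$\mathbb E\Big(\sum_{k\le t}c_kI_k\Big)^p\le\frac{1+K}n\sum_{k\le t}c_k^p.\tag{V.5}$$
If $p\gamma<1$, then (V.4) and (V.5) give $\mathbb E\|e_t\|^p\le Ct^{1-p}/n$.

Suppose $p\gamma\ge1$, and let $k_*=t^{1-1/(2\gamma)}$. Let $\mathcal B$ be the event that $j_k=i$ for some $k\le k_*$. Lemma 6 for both runs and (V.2) give
$$\mathbb E[\|e_t\|^p;\mathcal B]\le\frac1n\sum_{k\le k_*}\mathbb E[\|e_t\|^p\mid j_k=i]\le\frac{Ck_*\ln(t+1)}{n\,t^{p/2}}.$$
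For $k>k_*$ we have $(t/k)^{p\gamma}=t^{p/2}(k_*/k)^{p\gamma}\le t^{p/2}k_*/k$. So (V.4) and (V.5) give the same bound on the complement of $\mathcal B$.

In both cases,
$$(\mathbb E\|e_t\|^p)^{1/p}\le Cn^{-1/p}t^{1/p-\nu_p},$$
with an additional factor $(\ln n)^{1/p}$ in the second case. Taking $t=T$ handles the last iterate. Since $1/p-\nu_p>-1$, Minkowski's inequality handles the averages. □

## VI. Proof of the Lower Bound

The auxiliary notation of this section is independent of Section V. All statements hold for sufficiently large $n$. Constants $C,c>0$ do not depend on $n$ or $T$, and $\widetilde O$ hides powers of $\Lambda:=\ln n$.

### A. The Construction

**Parameters.** Fix $g\in(\frac12,\gamma)$ and $\alpha_0\in(8g,\tilde\alpha)$. We may assume $\varepsilon<\frac14(1-\frac1{2g})$. Choose $\eta\in(0,\frac1{36}]$ with $\alpha_0(1-13\eta)>8g$. Then choose $h_0>0$ such that, for $0<h\le h_0$,
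$$e^{4gh}<\min\Big\{\frac54,\ 1+\frac{\alpha_0}2(1-13\eta)h\Big\},\qquad e^{4\tilde\alpha h}<1+\eta.\tag{VI.1}$$
Next we choose a small constant $\zeta>0$, and after it a large integer $m$. Constants in terms written $O(\zeta)$ do not depend on $\zeta$ or $m$. Put
$$N=\lceil T^{1-1/(2g)}\rceil,\quad\sigma=n^{-\varepsilon},\quad\rho=\sqrt\sigma,\quad\tau_t=\ln\frac tN,\quad E_t=\sigma^2\Big(\frac tN\Big)^g.$$
Then $N=o(n)$ and $\sigma\sqrt N\to\infty$. Also $E_t\le\sigma^2\sqrt t$ for $t\le T$, and $E_T\ge c\sigma^2\sqrt T$.

**Variables and data.** Let $d=m+7$. Write $w=(2\cdot\mathbf 1+y,\ a)$ with $y=(x,v,u)$. The blocks are a clock $x\in\mathbb R^m$, a counter $v\in\mathbb R$, a register $u\in\mathbb R^2$ and an amplifier $a\in\mathbb R^4$.

An example is $z=(\xi,\omega,0,0)\in\mathbb R^{m+3}$. Here $\xi$ is uniform on the $2m$ signed basis vectors of $\mathbb R^m$, and $\omega$ is an independent uniform sign. The clock reading is
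$$s=s(x)=-\ln(N\|x\|^2).$$

**The amplifier.** Let $Q=I-\frac12\mathbf 1\mathbf 1^\top\in\mathbb R^{4\times4}$ and
$$f(a)=\tfrac12\|(Qa)_+\|^2.$$
The matrix $Q$ is symmetric and orthogonal, and $Q\mathbf 1=-\mathbf 1$. So $f$ is convex and $1$-smooth, with $\nabla f(a)=Q(Qa)_+$. For $a\ge0$,
$$\partial_jf(a)\le a_j/4,\qquad-\langle\mathbf 1,\nabla f(a)\rangle=\|(Qa)_+\|_1\ge0.\tag{VI.2}$$
If only $a_j$ is nonzero, then $\|(Qa)_+\|_1=a_j/2$.

This explains the rate. Suppose the four coordinates take equal turns at being the only active one. The active coordinate then carries a quarter of their accumulated signal on average, and half of that amount is added to the total. The resulting growth rate for $\alpha_0f$ is $\alpha_0/8$.

**The schedule.** Split $[0,\tau_T]$ into *cycles* of equal length $4h$, with $h\in[h_0/2,h_0]$. Let $B=4e^{3g}$. Choose smooth functions $\pi_1,\dots,\pi_4:\mathbb R\to[0,B]$ with these properties:

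- $\pi_j$ vanishes outside $[-4,\tau_T+2]$ and is nondecreasing on $[-4,-3]$. It equals $B$ on $[-3,0]$ and is at least $\eta$ on $[0,\tau_T]$.
- In every cycle except the last, $\pi_j=B$ outside the $j$-th quarter. It equals $\eta$ on the middle part of that quarter, of length $(1-\eta)h$, which we call the *$j$-th core*.
- On the second half of the last cycle, $\pi_j=\eta$ for all $j$.

Their first three derivatives can be bounded in terms of $g,\eta,h_0$ alone. Put $P_j(s)=\sigma^2e^{gs}\pi_j(s)$.

**The couplings.** Fix the following smooth functions of one variable:

- $\chi\ge0$ is supported in $[0,1]$ and has integral one.
- $\mathrm{cl}$ is compactly supported and equals the identity on $[-1,1]$. We write $[q]_R=R\,\mathrm{cl}(q/R)$.
- $\chi_1$ and $\chi_2$ take values in $[0,1]$ and are compactly supported in $\mathbb R$ and $(0,\infty)$. They equal one on $[-1,1]$ and $[1,10]$, respectively.
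- $\Gamma_0$ takes values in $[0,1]$ and has period one. It equals $1$ on $[0,\frac13]$ and $0$ on $[\frac12,\frac56]$.

For a phase $\vartheta\in[0,1]$ to be chosen at the end, define
$$\Gamma(u)=\Gamma_0\Big(\vartheta+\frac{\sqrt N u_1}{4u_2}\Big)\,\chi_1\Big(\frac{\sqrt Nu_1}{\sigma\Lambda^2}\Big)\,\chi_2\Big(\frac{\sqrt Nu_2}\sigma\Big),$$
with $\Gamma(u)=0$ for $u_2\le0$. With $R=\Lambda^2/\sqrt N$, let $\psi=\psi_1+\psi_2+\psi_3$, where
$$\begin{aligned}\psi_1&=-\sigma\chi(s+6)\big([v]_R[u_1]_R+\sqrt N\|x\|^2[u_2]_R\big),\\ \psi_2&=-\sigma^2\chi(s+2)\|x\|^2\,\Gamma(u)\sum_{j=1}^4[a_j]_{\sigma/N},\\ \psi_3&=\|x\|^2\sum_{j=1}^4P_j'(s)\,[a_j]_{\|x\|}.\end{aligned}$$
These terms vanish near $x=0$, and we extend them by zero there. The first copies the counter into the register. The second turns the register into a bit and writes it to the amplifier. The third runs the schedule.

**The loss.** Let $\phi:\mathbb R\to\mathbb R_+$ be convex with $\phi'=-1$ on $(-\infty,4]$, and let $\phi'$ have Lipschitz constant at most $(\tilde\alpha-\alpha_0)/(2\lambda+6)$. A smoothed hinge has these properties. Define $\ell=\tilde\ell+\frac12\|w\|^2$ by
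$$\tilde\ell(w;z)=1+\sum_{j=1}^{m+3}(\lambda+2+z^{j})\,\phi(2+y_j)+\lambda\sum_{j=1}^4\phi(a_j)+\alpha_0f(a)+\frac\rho2\|(y,a)\|^2+\psi(y,a),$$
where $z^j$ is the $j$-th coordinate of $z$.

**Lemma 8.** *Uniformly in $\vartheta$, we have $|\psi|\le1$, $\|\nabla\psi\|\le\rho\min\{1,\|x\|\}$ and $\|\nabla^2\psi\|\le\rho$. The loss satisfies the conditions of Theorem 4 with $G$ independent of $n$.*

*Proof.* Say that a function has size $M$ and scale $D$ if its derivatives of orders $l=0,1,2$ are $\widetilde O(MD^{-l})$. In a product, the sizes multiply and the smallest scale applies.

The factors $\chi(s+\text{const})$, $\|x\|^2$, $P_j'(s)$ and $[a_j]_{\|x\|}$ have scale $\|x\|$. Their sizes are $1$, $\|x\|^2$, $\sigma^2e^{gs}$ and $\|x\|$. A factor $[\cdot]_D$ with fixed $D$ has size and scale $D$. On the support of $\Gamma$ we have $u_2\asymp\sigma/\sqrt N$ and $|u_1/u_2|=\widetilde O(1)$, so $\Gamma$ has size $1$ and scale $\sigma/N$.

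On the supports of $\psi_1$ and $\psi_2$ we have $\|x\|\asymp N^{-1/2}$. On the support of $\psi_3$ we have $\|x\|\le CN^{-1/2}$ and
$$e^{gs}\|x\|=N^{-1/2}e^{(g-1/2)s}\le C(T/N)^g/\sqrt T\le C.$$
Thus $\psi_1,\psi_2,\psi_3$ have scales $D=N^{-1/2},\ \sigma/N,\ \|x\|$, and each has size at most $\sigma D^2$. In each case $D\le C\min\{1,\|x\|\}$ on the support. Since $\widetilde O(\sigma)=o(\rho)$, the bounds on $\psi$ follow.

Hence $\tilde\ell$ is nonnegative and convex, and its smoothness constant is at most $\frac12(\tilde\alpha-\alpha_0)+\alpha_0+2\rho\le\tilde\alpha$. Its value and gradient at $w=0$ are bounded independently of $n$. □

**The iteration.** Let $(y_t,a_t)$ be the blocks of $w_{t+1}$. Let $Y_t$ be the $a$-block of $\theta_t-\lambda t\mathbf 1$. Then $y_0=-2\cdot\mathbf 1$, $Y_0=0$, and
$$b_{t+1}y_{t+1}=b_ty_t+z_{j_{t+1}}-\rho y_t-\nabla_y\psi(y_t,a_t),\tag{VI.3}$$
$$Y_{t+1}=Y_t-\alpha_0\nabla f(a_t)-\rho a_t-\nabla_a\psi(y_t,a_t),\qquad a_t=(Y_t)_+/b_t.\tag{VI.4}$$
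Equation (VI.3) always holds. Indeed, by induction, each of the first $m+3$ coordinates of $\theta_t-\lambda t\mathbf 1$ has increments $2+z^j+o(1)\in[0,4]$. Soft thresholding therefore acts on these coordinates as a shift, and they remain in the region where $\phi'=-1$.

Equation (VI.4) holds as long as $\|Y_t\|_\infty\le t\min\{2\lambda,4\}$. We verify this along the runs considered below.

### B. The Clock

Let $W_t=-2\beta\mathbf 1+\sum_{l\le t}\xi_{j_l}$. Call an index *early* if it occurs exactly once among $j_1,\dots,j_N$, and does so by time $e^{-8}N$.

**Lemma 9.** *There are constants $m$ and $t_0\ge10\beta$ such that the following event $\mathcal G$, determined by $S$ and $(j_t)$, has probability at least $cn^{-\varepsilon}$:*

1. *$\|W_t\|\ge1$ for $t\le t_0$, and $\big|\|W_t\|^2-t\big|\le\zeta t/2$ for $t_0\le t\le T$;*
2. *$|\sum_{l\le t}\omega_{j_l}|\le\Lambda\sqrt N$ for $t\le N$;*
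3. *there are at least $e^{-9}N$ early indices.*

*Proof.* With probability at least $c$, every value of $\xi$ has frequency in $[\frac1{4m},\frac1m]$ in $S$, and the sample mean satisfies $\|\bar\xi\|\le\zeta/(32\sqrt T)$. This follows from the central limit theorem and $T\le Kn$. Condition on such an $S$.

Let $t_0=l_0^2$. With constant probability, the first $l_0$ draws of $\xi$ equal $-\mathbf e_1$, and the next $l_0^2-l_0$ alternate between $-\mathbf e_1$ and $\mathbf e_1$. Then $\|W_t\|\ge1$ for $t\le t_0$. If $l_0$ is large enough, then also $|\|W_{t_0}\|^2-t_0|\le\zeta t_0/4$.

Suppose $|\|W_k\|^2-k|\le\zeta k/4$ at some time $k\le T$. Follow $\|W_t\|^2-t$ on $[k,2k]$, and stop when its absolute value exceeds $\zeta k/2$. Its increments are $2\langle W_t,\xi_{j_{t+1}}\rangle$, and $\|W_t\|^2\le3k$ before stopping. Their conditional means sum to at most $\zeta k/8$ in absolute value. Their conditional variances sum to at most $24k^2/m$.

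By Doob's inequality, stopping has probability at most $1536/(m\zeta^2)$. Choose $m$ so that this is at most $1-2^{-\varepsilon}$. If the process does not stop, the hypothesis holds again at time $2k$. There are at most $\log_2T$ doublings, so item 1 has probability at least $cn^{-\varepsilon}$.

Item 2 fails with unconditional probability $n^{-\omega(1)}$, by Hoeffding's inequality applied first to $S$ and then to the draws. The number of early indices has mean $(1-o(1))e^{-8}N$, and changing one $j_l$ changes it by at most two. So item 3 fails with probability at most $e^{-cN}$. Subtracting these two probabilities completes the proof. □

Call $i$ *good* if $\mathcal G$ holds, $i$ is early, and $z_i'=(\xi_i,-\omega_i,0,0)$. Fix a good $i$. The runs on $S$ and $S^{(i)}$ have the same walk $W_t$, and the rest of this subsection applies to both.

By (VI.3) and Lemma 8, $b_tx_t-W_t$ starts at zero and has increments of norm at most $2\rho\|x_t\|$. Item 1 and induction give $\|b_tx_t-W_t\|\le C\rho\sqrt t$. Writing $s_t=s(x_t)$, we obtain $\|x_t\|\ge c\sqrt t/b_t$ and
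$$s_t\le-7\quad(t<e^{-8}N),\qquad|s_t-\tau_t|\le\zeta\quad(e^{-8}N\le t\le T).\tag{VI.5}$$

Suppose $F$ vanishes on $(-\infty,-6]$ and $|F(s)|,|F'(s)|\le Me^{gs}$. Then, for $t\le T$,
$$\sum_{l<t}\|x_l\|^2F(s_l)=\int_{-\infty}^{\tau_t}F(s)\,ds+O(\zeta)Me^{g\tau_t}.\tag{VI.6}$$
To see this, note that the terms with $l<e^{-8}N$ vanish. Each other term differs from $\int_{\tau_l}^{\tau_{l+1}}F$ by $O(\zeta)Me^{g\tau_l}/l$, by (VI.5) and $\|x_l\|^2=e^{-s_l}/N$. The same estimate holds with $1/b_l$ in place of $\|x_l\|^2$.

Define
$$\Pi_{t,j}=\sum_{l<t}\|x_l\|^2P_j'(s_l),\qquad\delta_t=Y_t+\Pi_t.$$
For small $\zeta$, (VI.6) gives
$$|\Pi_{t,j}-E_t\pi_j(\tau_t)|\le\eta E_t/2,\qquad0\le\Pi_{t,j}\le CE_t.\tag{VI.7}$$
When $\tau_t\le-3$, nonnegativity follows instead from the monotonicity of $P_j$ on $(-\infty,0]$.

While $\|a_t\|_\infty\le\|x_t\|$, Eq. (VI.4) becomes
$$\delta_{t+1}=\delta_t-\alpha_0\nabla f(a_t)-\rho a_t-\nabla_a\psi_2(y_t,a_t),\qquad a_t=(\delta_t-\Pi_t)_+/b_t.\tag{VI.8}$$
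If $\|\delta_t\|\le CE_t$, then $\|Y_t\|\le C\sigma^2\sqrt t$. This implies the conditions for both (VI.4) and (VI.8) at time $t$. The inductions below establish this bound on $\delta_t$ at each step.

### C. A Bit That Depends on Every Early Example

In the rest of this section, a prime on a state variable denotes the run on $S^{(i)}$.

**Lemma 10.** *Let $i$ be good. Then $a_t=a_t'=0$ for $t\le N$. For a set of phases $\vartheta$ of measure at least $1/6$,*
$$\delta_N=(1+O(\zeta))\sigma^2\mathbf 1,\qquad\delta_N'=0.\tag{VI.9}$$

*Proof.* Suppose $a_l=0$ for $l<t\le N$. Then (VI.8) gives
$$\delta_t=\sigma^2\mathbf 1\sum_{l<t}\|x_l\|^2\chi(s_l+2)\Gamma(u_l).\tag{VI.10}$$
This vanishes if $\tau_t\le-3$. Otherwise its coordinates lie in $[0,2\sigma^2]$ by (VI.6), while $\Pi_{t,j}\ge3\sigma^2$ by (VI.7). In either case $\|\delta_t\|\le CE_t$ and $a_t=0$. The same induction applies to the second run.

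At $a=0$ we have $\nabla_y\psi_2=\nabla_y\psi_3=0$. Hence $y_t$ and $y_t'$ do not depend on $\vartheta$ for $t\le N$.

*The register.* Let $U_t=b_tu_t$. Sum (VI.3), and use item 2 of Lemma 9, Lemma 8 and $\sum_{l\le N}\rho/b_l=o(1)$. This gives $|b_tv_t|\le2\Lambda\sqrt N$ and $\|U_t\|\le\sqrt N$ for $t\le N$, in both runs. So the clipping in $\psi_1$ is inactive for $e^{-8}N\le t\le N$, and
$$U_{t+1}=(1-\rho/b_t)U_t+\sigma\chi(s_t+6)\big(v_t,\ \sqrt N\|x_t\|^2\big).\tag{VI.11}$$
All products of the factors $1-\rho/b_t$ are $1-o(1)$, and $U_0=O(1)$. By (VI.6), for $e^{-4}N\le t\le N$,
$$U_{t,2}=(1+O(\zeta))\sigma\sqrt N,\qquad|U_{t,1}|\le C\sigma\Lambda\sqrt N.$$
On this interval the last term of (VI.11) vanishes. The ratio $\varrho=U_{t,1}/U_{t,2}$ is therefore constant there.

When $\chi(s_t+2)\ne0$, we have $N/t\in[e^{1-\zeta},e^{2+\zeta}]$, so both cutoffs in $\Gamma(u_t)$ equal one. Thus (VI.10) and (VI.6) give
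$$\delta_N=(1+O(\zeta))\,\sigma^2\,\Gamma_0\big(\vartheta+\sqrt N\varrho/4\big)\mathbf 1.\tag{VI.12}$$
The same formula holds for $\delta_N'$ with $\varrho'$.

*The effect of the replaced example.* Let $Z_t=b_t(y_t-y_t')$. It is zero until $i$ is drawn, and then equals $2\omega_i\mathbf e_v$, where $\mathbf e_v$ is the unit vector of the counter. From then until time $N$,
$$\|Z_{t+1}-Z_t\|\le2\rho\|Z_t\|/b_t.$$
Hence $Z_t=2\omega_i\mathbf e_v+O(\rho\Lambda)$ for $e^{-8}N\le t\le N$. In particular, $|s_t-s_t'|=O(\rho\Lambda/\sqrt N)$ on this interval.

Subtract the two copies of (VI.11) and apply (VI.6). This gives
$$U_{N,1}-U_{N,1}'=2\omega_i\sigma(1+O(\zeta))+O(\sigma\rho\Lambda^2),\qquad U_{N,2}-U'_{N,2}=O(\sigma\rho\Lambda).$$
Since $|\varrho'|\le C\Lambda$,
$$\varrho-\varrho'=\frac{(U_{N,1}-U'_{N,1})-\varrho'(U_{N,2}-U'_{N,2})}{U_{N,2}}=\frac{2\omega_i}{\sqrt N}(1+O(\zeta)).$$
For small $\zeta$, the two arguments of $\Gamma_0$ therefore differ by a number in $[\frac5{12},\frac7{12}]$ modulo one. If the first lies in $[\frac1{12},\frac14]$ modulo one, the second lies in $[\frac12,\frac56]$. This happens for a set of phases of measure $1/6$, and (VI.12) then gives (VI.9). □

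### D. Amplification

**Lemma 11.** *Let $i$ be good and let (VI.9) hold. Then $a_t'=0$ and $a_t\ge0$ for all $t\le T$. Moreover, $\langle\mathbf 1,a_t\rangle\ge c\sigma^2/\sqrt T$ for $e^{-2h}T\le t\le T$.*

*Proof.* For $t\ge N$, the term $\nabla_a\psi_2$ in (VI.8) vanishes. Since $\delta_N'=0$ and $\Pi_t'\ge0$, induction gives $\delta_t'=0$ and $a_t'=0$.

*Upper bound on $\delta_t$.* If $\delta_t\ge0$, then $0\le b_ta_t\le\delta_t$ and $\|\delta_t-b_ta_t\|\le\|\Pi_t\|$. The first inequality in (VI.2) then shows that $\delta_{t+1}\ge0$.

The function $f_\rho=\alpha_0f+\frac\rho2\|\cdot\|^2$ is convex and $\tilde\alpha$-smooth, and its gradient is positively homogeneous. A gradient step on $f_\rho$ with step size $1/b_t$ is nonexpansive and fixes $0$. Hence
$$\|\delta_{t+1}\|\le\|\delta_t-\nabla f_\rho(\delta_t)/b_t\|+\tilde\alpha\|\Pi_t\|/b_t\le\|\delta_t\|+CE_t/t.$$
Summation gives $\|\delta_t\|\le CE_t$. This justifies (VI.8) up to time $T$.

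*Lower bound on $\delta_t$.* Let $\Sigma_t=\langle\mathbf 1,\delta_t\rangle$. By (VI.2),
$$\Sigma_{t+1}\ge(1-\rho/b_t)\Sigma_t+\alpha_0\|(Qa_t)_+\|_1.\tag{VI.13}$$
We claim that $\Sigma_k\ge E_k$ whenever $k$ is the first time at which $\tau_k$ enters a cycle. For $k=N$ this follows from (VI.9). Suppose it holds at $k$, and let $k^+$ start the next cycle. Then $E_{k^+}/E_k=e^{4gh}+o(1)$.

If $\Sigma_k\ge2E_k$, then (VI.13) and (VI.1) give $\Sigma_{k^+}\ge(2-o(1))E_k\ge E_{k^+}$.

Now suppose $E_k\le\Sigma_k<2E_k$. We have $\|\delta_{t+1}-\delta_t\|\le\tilde\alpha\|\delta_t\|/b_t$. By (VI.1), it follows that $\|\delta_t-\delta_k\|\le\eta\Sigma_k$ throughout the cycle. Every coordinate of $\delta_t$ is thus at most $3E_t$.

By (VI.7), only $a_{t,j}$ can be nonzero while $\tau_t$ lies in the $j$-th core. At those times,
$$2b_t\|(Qa_t)_+\|_1=b_ta_{t,j}\ge\delta_{k,j}-\eta\Sigma_k-\tfrac32\eta E_t\ge\delta_{k,j}-3\eta\Sigma_k.$$
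The sum of $1/b_t$ over each core is $(1-\eta)h+o(1)$. Summing (VI.13) over the cycle gives
$$\Sigma_{k^+}\ge\Big(1+\frac{\alpha_0}2(1-\eta)(1-12\eta)h-o(1)\Big)\Sigma_k\ge E_{k^+}.$$
The last step uses (VI.1), whose inequalities hold with a uniform margin for $h\in[h_0/2,h_0]$. This proves the claim.

*The last cycle.* The claim, (VI.1) and (VI.13) give $\Sigma_t\ge\frac23E_t$ throughout the last cycle. On its second half, $\Pi_{t,j}\le\frac32\eta E_t$ for all $j$. Therefore
$$b_t\langle\mathbf 1,a_t\rangle\ge\Sigma_t-6\eta E_t\ge E_t/2\ge c\sigma^2\sqrt T.\qquad\square$$

*Proof of Theorem 4.* The example $z_i'$ is independent of $S$ and $(j_t)$, and it takes any given value with probability $1/(4m)$. By Lemma 9, the expected number of good indices is at least $cn^{-\varepsilon}N$.

Goodness does not depend on $\vartheta$. By Lemma 10 and Fubini's theorem, there is a fixed $\vartheta$ for which the expected number of good indices satisfying (VI.9) is at least $cn^{-\varepsilon}N$.

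For each such index, Lemma 11 gives $\|\mathcal A(S)-\mathcal A(S^{(i)})\|\ge c\sigma^2/\sqrt T$, for both outputs. Hence
$$\epsilon_p^{\rm avg}\ge\frac{c\sigma^2}{\sqrt T}\Big(\frac{n^{-\varepsilon}N}n\Big)^{1/p}\ge c\,n^{-\frac12-\frac1{2gp}-3\varepsilon}.$$
Take $g$ close to $\gamma$ and run the construction with $\varepsilon/5$ in place of $\varepsilon$. Since $\frac1{2\gamma p}=\frac4{p(\kappa-1)}$, the theorem follows for large $n$. □

## VII. Conclusion

For stochastic RDA with a fixed regularizer, the condition number determines the exponent of $n$ in the worst-case stability. We found this exponent for $T\asymp n$ and showed that it is the same for arbitrary neighboring datasets and for i.i.d. data. The $1/n$ rate holds below $\kappa=1+8/p$ and can fail above it. It holds for every $\kappa$ when the Hessians are Lipschitz.

Our hard loss depends on $n$ and $T$, and its dimension grows as $\varepsilon\to0$. The exact subpolynomial factors, and the sharp rates for $T\gg n$ above the threshold, remain open.

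## Appendix: Proof of Theorem 5

We use the notation of Section V. Since the iterates are bounded, we may assume that $n$ is large. Let
$$H=\nabla^2L_S(w_S)-I,\qquad P=(I+H)^{-1},\qquad\|\Delta\|_P^2=\langle\Delta,P\Delta\rangle.$$
Then $I/\kappa\preceq P\preceq I$ and $PH=I-P$.

Let $\mathbb E_t$ denote expectation given $j_1,\dots,j_t$. Integrating the Hessian along the segment between the two iterates gives $\mathbb E_th_t=(H+B_t)e_t$, where
$$\|B_t\|\le\min\Big\{\tilde\alpha,\ M\max\big(\|w_{t+1}-w_S\|,\|w^{(i)}_{t+1}-w_S\|\big)\Big\}.$$
By (V.3) and $\|P\Delta_t\|\le\|\Delta_t\|_P$,
$$\begin{aligned}-\langle P\Delta_t,\mathbb E_th_t\rangle&=-\langle\Delta_t,e_t\rangle+\langle P\Delta_t,(I-B_t)e_t\rangle\\&\le-b_t\|e_t\|^2+(1+\|B_t\|)\|\Delta_t\|_P\|e_t\|\le\frac{(1+\|B_t\|)^2}{4b_t}\|\Delta_t\|_P^2.\end{aligned}$$
Also $\|h_t\|\le\tilde\alpha\|\Delta_t\|/b_t$. Let $\mathcal E_t=\{\|B_t\|>1/3\}$ and $m_t=\mathbb E\|\Delta_t\|_P^2$. Expanding the square and using (V.3), we obtain
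$$m_{t+1}\le\Big(1+\frac8{9t}+\frac C{t^2}\Big)m_t+\frac Ct\,\mathbb E[\|\Delta_t\|^2;\mathcal E_t]+\frac Cn(1+\sqrt{m_t}).$$

By (V.4), $\|\Delta_t\|\le Ct^{\gamma+1}$, and $\Delta_t=0$ unless $i$ has been drawn. By (V.2), on $\mathcal E_t$ one of the two runs is at distance at least $1/(6M)$ from its own minimizer. Markov's inequality and Lemma 6 with $q>4\gamma+6$ therefore give
$$\mathbb E[\|\Delta_t\|^2;\mathcal E_t]\le\frac{Ct^{2\gamma+2}}n\sum_{k\le t}\Pr(\mathcal E_t\mid j_k=i)\le\frac Cn.$$

Finally, $C\sqrt{m_t}/n\le m_t/(90t)+C't/n^2$. For $t\le Kn$ this yields
$$m_{t+1}\le\Big(1+\frac{0.9}t+\frac C{t^2}\Big)m_t+\frac Cn,\qquad m_1\le\frac Cn.$$
Hence $m_t\le\frac Cn\sum_{k\le t}(t/k)^{0.9}\le Ct/n$, and so $\mathbb E\|e_t\|^2\le C/(nt)$. Taking $t=T$, or applying Minkowski's inequality to the average, completes the proof. □
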